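# A short proof of break point consistency for piecewise quantile autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Aue, Cheung, Lee and Zhong that the minimum description length estimator of the break points of a piecewise quantile autoregression is strongly consistent. The check loss of every candidate segmentation is bounded below by a tangent plane. The point of tangency is chosen so that the linear term averages out and the constant term is the price of missing a break. The ergodic theorem is then needed for finitely many fixed functions only. No uniform law of large numbers in the coefficients, compact parameter space or subsequence is used. We state explicitly the tacit requirement that each break changes the quantile under study, and show that it cannot be omitted.

## 1. Introduction

A structural break in a time series may move some conditional quantiles and leave others in place. To locate such breaks, Aue *et al.* [2] fit a sequence of the quantile autoregressions of Koenker and Xiao [10] and select the segmentation by minimum description length (MDL). Their main result, Theorem 4.1 of [2], says that the estimated break fractions converge almost surely when the number of breaks is known.

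Results of this kind are usually proved by controlling the loss of a model fitted across a break. The argument in [2] follows the pattern used by Davis *et al.* [6] for linear autoregressions. It takes the limit of the fitted loss on a stationary stretch from [1]. It then asserts that a stretch containing a break has a positive limiting bias, and applies these limits to random endpoints along a subsequence. A complete proof on these lines must establish the existence of the limits, the positivity of the bias and uniformity in the endpoints. Davis and Yau [7] do this for smooth likelihoods, using uniform convergence on compact parameter sets.

For the absolute and check losses, Bai [3], Oka and Qu [12] and Ciuperca [5] bound the objective function uniformly in the coefficients, and also obtain rates and limit laws. Convexity can be used to pass from pointwise to uniform convergence; see Hjort and Pollard [8].

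The proof given here never determines the limit of a fitted loss, since a lower bound is enough. A segmentation that misses a break uses one coefficient vector on a window around that break. We draw the tangent to the check loss at the best population compromise between the two regimes inside the window, and at the true coefficients outside it. The slopes then sum to $o(n)$, and the cost of the compromise is proportional to the length of the window. Nothing is required of the fitted coefficients except that they are bounded.

The ingredients have earlier sources. The window around a missed break is a standard device; see [3] and Bai and Perron [4]. Compromise parameters for mixed segments appear in [6, 7] as limits of estimators. The tangent inequality expresses that the remainder in the identity of Knight [9] is nonnegative, and it is used at the true parameter in, for example, [5]. To our knowledge, the new step is to apply it at the compromise parameter, which removes the need for uniform convergence in the coefficients.

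Sections 2 and 3 set out the model and the criterion. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix, where the consistency argument consists of Lemmas A.1 and A.2. The Appendix ends by verifying the background properties of the model, such as ergodicity, so that they need not be assumed.

## 2. Quantile autoregressions

Let $(u_t: t\in\mathbb Z)$ be standard uniform variables adapted to a filtration $(\mathcal F_t)$, with $u_t$ independent of $\mathcal F_{t-1}$. Fix an upper bound $P_0$ for all autoregressive orders. An adapted process $(y_t)$ is a QAR($p$) process, $p\le P_0$, if
$$
y_t=X_t'\theta(u_t),\qquad X_t=(1,y_{t-1},\dots,y_{t-P_0})',
$$
where $\theta(u)=(\theta_0(u),\dots,\theta_p(u),0,\dots,0)'$. Coefficient vectors are always padded with zeros in this way, and $|\cdot|$ is the Euclidean norm.

Fix $\tau\in(0,1)$. Let $F_{t-1}$ be the conditional distribution function of $y_t$ given $\mathcal F_{t-1}$, and $f_{t-1}$ its derivative. Let $x_t$ consist of the first $p+1$ entries of $X_t$. We use two conditions.

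**(C1)** The process is strictly stationary, $Ey_0^2<\infty$, and $F_{t-1}$ is continuous.

**(C2)** Almost surely, $u\mapsto X_t'\theta(u)$ is nondecreasing and $\Omega_1=\lim_n n^{-1}\sum_{t=1}^n f_{t-1}\{F_{t-1}^{-1}(\tau)\}x_tx_t'$ is nonsingular.

Both belong to the conditions of Proposition 2.1 of [2], which the main theorem of [2] assumes. The second moment and the inverse of $\Omega_1$ enter the covariance matrix in that proposition, and monotonicity is recorded immediately before it. Its uniform integrability condition will not be needed.

Put $\psi(v)=\tau-I(v<0)$, let $\rho(v)=v\psi(v)$ be the check function, and define
$$
R(\beta)=E\rho(y_0-X_0'\beta),\qquad G=E(X_0X_0'/|X_0|).
$$
Continuity of $F_{t-1}$ gives $P(y_0=X_0'\beta)=0$ for all $\beta$, and $P(X_0'b=0)=0$ for $b\ne0$. (Condition on the past of the latest observation that has a nonzero coefficient.) Hence $G$ is positive definite and, by dominated convergence, $R$ is differentiable with
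$$
\nabla R(\beta)=-E\{\psi(y_0-X_0'\beta)X_0\}. \tag{1}
$$
We shall also use the elementary inequalities
$$
\min(\tau,1-\tau)|v|\le\rho(v)\le|v|,\qquad |x'b|\ge\frac{(x'b)^2}{|x||b|}\quad(x,b\neq0). \tag{2}
$$
They give $E|X_0'b|\ge b'Gb/|b|$, so $R(\beta)\to\infty$ as $|\beta|\to\infty$.

**Proposition 2.1.** *Under (C1) and (C2), the process $(y_t)$ is ergodic and $\theta(\tau)$ is the unique minimizer of $R$.*

## 3. Piecewise quantile autoregressions

### 3.1. The model

Let $0=\lambda_0^0<\lambda_1^0<\dots<\lambda^0_{m^0+1}=1$ and $k_j^0=\lfloor\lambda_j^0n\rfloor$. Write $s(t)=j$ if $k_{j-1}^0<t\le k_j^0$. For $j=1,\dots,m^0+1$, let $(y_t^{(j)})$ be a quantile autoregression driven by $(u_t)$, of order at most $P_0$, that satisfies (C1) and (C2). The associated quantities are denoted by $\theta^{(j)}$, $X_t^{(j)}$, $R_j$ and $G_j$. Set
$$
\tilde y_t=y_t^{(s(t))},\qquad \tilde X_t=X_t^{(s(t))}.
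$$

The description of the data $y_1,\dots,y_n$ in [2] has two readings, and we allow both:

- the stationary pieces are joined end to end, so that $y_t=\tilde y_t$;
- the recursion runs on through the breaks, so that $y_t=X_t'\theta^{(s(t))}(u_t)$.

In either case $X_t$ holds the observed lags. The presample values are arbitrary square integrable $\mathcal F_0$-measurable variables that do not depend on $n$. The transitions between regimes are negligible in the following sense.

**Proposition 3.1.** *Under either reading, $D_n=\sum_{t=1}^n(|y_t-\tilde y_t|+|X_t-\tilde X_t|)=o(n)$ almost surely.*

### 3.2. Model selection

Fix $0<\epsilon<\min_j(\lambda_j^0-\lambda_{j-1}^0)$ and $M_0\ge m^0$. The class $\mathcal M$ consists of the triples $(m,\lambda,p)$ with $m\le M_0$, fractions $0=\lambda_0<\dots<\lambda_{m+1}=1$ at least $\epsilon$ apart, and orders $0\le p_1,\dots,p_{m+1}\le P_0$. Put $k_i=\lfloor\lambda_in\rfloor$. Each segment has length $n_i=k_i-k_{i-1}\ge\lfloor\epsilon n\rfloor$.

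For a sequence $b=(b_1,\dots,b_n)$ of coefficient vectors, let
$$
S(b)=\sum_{t=1}^n\rho(y_t-X_t'b_t).
$$
A *fit* of $(m,\lambda,p)$ is any $\hat b$ that minimizes $S$ among the sequences that, for each $i$, are constant and of order at most $p_i$ on the $i$th segment. No bound is imposed on the coefficients. The criterion of [2] is
$$
\operatorname{MDL}(m,\lambda,p\mid\tau)=\log_2m+(m+1)\log_2n+\sum_{i=1}^{m+1}\Big(\log_2p_i+\frac{p_i+1}2\log_2n_i\Big)+S(\hat b), \tag{3}
$$
with $\log_20$ read as $0$. We use only that the penalty is $o(n)$ uniformly over $\mathcal M$. For several quantiles $\tau_1,\dots,\tau_L$ and fixed weights $\omega_\ell>0$, the criterion is
$$
\sum_{\ell=1}^L\omega_\ell\operatorname{MDL}(m,\lambda,p\mid\tau_\ell). \tag{4}
$$

## 4. Large sample results

We call $\lambda_j^0$ a *break at the quantile $\tau$* if
$$
\theta^{(j)}(\tau)\ne\theta^{(j+1)}(\tau). \tag{5}
$$
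The following is Theorem 4.1 of [2], with this meaning of a break written out.

**Theorem 4.1.** *Let $\tau\in(0,1)$ and let the data follow the model of Section 3.1, with (5) holding for $j=1,\dots,m^0$. If $(\hat\lambda,\hat p)$ is any minimizer of (3) over the models in $\mathcal M$ with $m=m^0$, then, with probability one,*
$$
\hat\lambda_j\to\lambda_j^0\qquad(n\to\infty),\quad j=1,\dots,m^0.
$$

With several quantiles, each break has to be present at only one of them.

**Corollary 4.1.** *Let (C1) and (C2) hold for every regime at $\tau_1,\dots,\tau_L$. Suppose that each of $\lambda_1^0,\dots,\lambda^0_{m^0}$ is a break at one or more of these quantiles. Then the conclusion of Theorem 4.1 holds for any minimizer of (4) with $m=m^0$.*

Condition (5) is not displayed in [2], but it is in force there. It is needed for the bias term in Lemma A.2 of [2] to be positive. Moreover, Section 6.6 of [2] counts it as correct to find no break at a quantile that does not change. The next example shows that the statement is false without (5).

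**Example.** Take $\tau=1/2$, $P_0=0$, $m^0=1$ and $\epsilon<1/3$. Let $z_t=\Phi^{-1}(u_t)$ be standard normal. Put $y_t=z_t$ before the break and $y_t=z_t+\{\max(z_t-1,0)\}^2$ after it. The regimes are different, but both have median zero, all moments, and a bounded, continuous, positive density.

By the strong law, almost surely for large $n$, more than half of the $z_t$ in every admissible segment are below $1$. All segment medians of both $(z_t)$ and $(y_t)$ are then below $1$. For $b\le1$ we have $|y_t-b|=|z_t-b|+(y_t-z_t)$. So the criteria (3) computed from $(y_t)$ and from $(z_t)$ differ by $\frac12\sum_{t=1}^n(y_t-z_t)$, whatever the segmentation. The minimizers are therefore eventually the same for $\lambda_1^0=1/3$ as for $\lambda_1^0=2/3$, and they cannot converge to both values.

## 5. Conclusions

Strong consistency of the MDL break points follows from a bound on the fitted coefficients and one tangent inequality. The argument gives two further facts without additional work.

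First, if $m$ is estimated as well, every true break is still approached by an estimated one, so that $\hat m\ge m^0$ eventually. We make no claim about overestimation.

Second, (C2) and the second moment are used only for Propositions 2.1 and 3.1. Suppose instead that the regimes are stationary, ergodic and integrable, with continuous conditional distributions, and that $D_n=o(n)$ almost surely. The proof then applies whenever adjacent risks $R_j$ and $R_{j+1}$ have no common minimizer. In that form it requires neither monotonicity nor a correctly specified model.

## Appendix: Proofs

Let $\beta_j$ minimize $R_j$, and let $\bar\beta_j$ minimize $R_j+R_{j+1}$. These nonrandom vectors exist because the risks are continuous and tend to infinity. Define the cost of the compromise,
$$
\gamma_j=\{R_j(\bar\beta_j)-R_j(\beta_j)\}+\{R_{j+1}(\bar\beta_j)-R_{j+1}(\beta_{j+1})\}\ge0 .
$$
It vanishes only if $\bar\beta_j$ minimizes both risks. By Proposition 2.1, condition (5) therefore implies $\gamma_j>0$.

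Birkhoff's ergodic theorem states that $T_k=\sum_{t=1}^k(\xi_t-E\xi_0)=o(k)$ almost surely, for any stationary, ergodic, integrable sequence $(\xi_t)$. It follows that $\max_{k\le n}|T_k|=o(n)$. Taking differences gives
$$
\sum_{t\in J}\xi_t=|J|\,E\xi_0+o(n)\quad\text{uniformly over intervals }J\subset\{1,\dots,n\}. \tag{6}
$$
We apply (6) in each regime to the functions
$$
|y|,\qquad XX'/|X|,\qquad \rho(y-X'\beta),\qquad \psi(y-X'\beta)X,
$$
where $\beta$ is one of the finitely many vectors $\beta_j,\bar\beta_j$. Fix an outcome in the event of probability one on which these relations and $D_n=o(n)$ hold. The consistency argument is deterministic from here on, and all $o(n)$ and $O(n)$ terms are uniform over $\mathcal M$ and over the choice of fit.

**Lemma A.1.** *There is $K<\infty$ such that, for all large $n$, every fit of every model in $\mathcal M$ satisfies $\max_t|\hat b_t|\le K$.*

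*Proof.* Let $b\ne0$ be the value of a fit on one of its segments $J$. Its loss on $J$ is at most that of the zero vector. So the first part of (2) gives
$$
\sum_{t\in J}|X_t'b|\le\sum_{t\in J}|y_t|+\sum_{t\in J}|y_t-X_t'b|\le\Big\{1+\frac1{\min(\tau,1-\tau)}\Big\}\sum_{t=1}^n|y_t|=O(n).
$$
Let $\kappa>0$ be the smallest eigenvalue among the $G_j$. Split $J$ at the true breaks. The second part of (2) and (6) give
$$
\sum_{t\in J}|X_t'b|\ge\frac1{|b|}\,b'\Big(\sum_{t\in J}\frac{\tilde X_t\tilde X_t'}{|\tilde X_t|}\Big)b-D_n|b|\ge\{\kappa\epsilon n-o(n)\}|b| .
$$
The two displays together bound $|b|$. ∎

**Lemma A.2.** *Let $\bar p=(P_0,\dots,P_0)$. For $(m,\lambda,p)\in\mathcal M$ and $1\le j\le m^0$, put $h_j(\lambda)=\min\{\lfloor\epsilon n\rfloor,\min_i|k_i-k_j^0|\}$. Then*
$$
\operatorname{MDL}(m,\lambda,p\mid\tau)-\operatorname{MDL}(m^0,\lambda^0,\bar p\mid\tau)\ge\gamma_jh_j(\lambda)-o(n). \tag{7}
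$$

*Proof.* Let $\hat b$ be a fit of $(m,\lambda,p)$, write $h=h_j(\lambda)$, and consider the window
$$
W=\{k_j^0-h+1,\dots,k_j^0+h\},
$$
which is empty if $h=0$. It has $h$ points in regime $j$ and $h$ points in regime $j+1$, and $\hat b_t$ is constant on it. Define
$$
b^0_t=\beta_{s(t)},\qquad c_t=\begin{cases}\bar\beta_j,&t\in W,\\ \beta_{s(t)},&t\notin W.\end{cases}
$$
Let $\tilde S$ be the loss $S$ computed from $(\tilde y_t,\tilde X_t)$. For all real $v$ and $w$ we have $\rho(w)\ge\psi(v)w=\rho(v)+\psi(v)(w-v)$. Hence
$$
\tilde S(\hat b)\ge\tilde S(c)+\sum_{t=1}^ng_t'(\hat b_t-c_t),\qquad g_t=-\psi(\tilde y_t-\tilde X_t'c_t)\tilde X_t. \tag{8}
$$

Cut the complement of $W$ at the true and the candidate breaks. This gives at most $m^0+M_0+2$ intervals. If such an interval $J$ lies in regime $i$, then (1) and (6) give
$$
\sum_{t\in J}g_t=|J|\,\nabla R_i(\beta_i)+o(n)=o(n).
$$
On $W$, the two halves cancel by the choice of $\bar\beta_j$:
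$$
\sum_{t\in W}g_t=h\,\nabla(R_j+R_{j+1})(\bar\beta_j)+o(n)=o(n).
$$
The vector $\hat b_t-c_t$ is constant on $W$ and on each $J$, and it is bounded by Lemma A.1. So the linear term in (8) is $o(n)$.

The sequences $c$ and $b^0$ differ only on $W$, and (6) gives $\tilde S(c)=\tilde S(b^0)+\gamma_jh+o(n)$. Therefore
$$
\tilde S(\hat b)\ge\tilde S(b^0)+\gamma_jh-o(n).
$$
The same inequality holds for $S$, because $|S(b)-\tilde S(b)|\le(1+\max_t|b_t|)D_n$. Finally, a fit of $(m^0,\lambda^0,\bar p)$ has loss at most $S(b^0)$, and all penalties are $o(n)$. This proves (7). ∎

**Proof of Theorem 4.1.** At a minimizer the left side of (7) is at most zero. Since $\gamma_j>0$, we get $h_j(\hat\lambda)=o(n)$, and hence $\min_i|\hat\lambda_i-\lambda_j^0|\to0$ for each $j$. (This step does not use $m=m^0$.) For any $0<\delta<\epsilon/2$, each of the $m^0$ disjoint intervals $(\lambda_j^0-\delta,\lambda_j^0+\delta)$ thus eventually contains one of the $m^0$ ordered estimates. The $j$th interval must then contain $\hat\lambda_j$. ∎

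**Proof of Corollary 4.1.** Multiply (7) at $\tau_\ell$ by $\omega_\ell$ and add over $\ell$. This gives (7) for the criterion (4), with $\sum_\ell\omega_\ell\gamma_j(\tau_\ell)>0$ in place of $\gamma_j$. The preceding proof applies. ∎

It remains to verify the two background propositions, neither of which involves the estimator. The moment bound (10) below is of the type familiar for random coefficient autoregressions; see Nicholls and Quinn [11].

**Proof of Proposition 2.1.** *Uniqueness.* The function $q_t(u)=X_t'\theta(u)$ is nondecreasing. It is strictly increasing because $F_{t-1}$ is continuous. The set where $F_{t-1}=\tau$ is the interval $[q_t(\tau-),q_t(\tau+)]$. If $f_{t-1}\{F_{t-1}^{-1}(\tau)\}>0$, this interval is a single point, so $q_t$ is continuous at $\tau$. Since $\Omega_1$ is nonsingular, this happens for $p+1$ linearly independent values of $x_t$. Hence the nonrandom function $\theta$ is continuous at $\tau$.

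It follows that $X_0'\theta(\tau)$ is almost surely the only zero of $F_{-1}(v)-\tau$, which is the derivative of the convex function $v\mapsto E\{\rho(y_0-v)\mid\mathcal F_{-1}\}$. As $X_0'b\ne0$ almost surely for $b\neq0$, we obtain $R\{\theta(\tau)+b\}>R\{\theta(\tau)\}$.

*Ergodicity.* We have $E|\theta(u_0)|^2<\infty$, because $Ey_0^2=\int_0^1\theta(u)'E(X_0X_0')\theta(u)\,du$ and $E(X_0X_0')$ is positive definite. Let $Y_t=(y_t,\dots,y_{t-P_0})'$, $\mu=EY_0$ and $e=(1,0,\dots,0)'$. Let $A_t$ be the companion matrix with first row $(\theta_1(u_t),\dots,\theta_{P_0}(u_t),0)$ and ones on the subdiagonal. Then
$$
Y_t-\mu=A_t(Y_{t-1}-\mu)+\eta_te,\qquad \eta_t=(EX_0)'\theta(u_t)-Ey_0 .
$$
Here $E\eta_t=0$. Also $\sigma^2=E\eta_t^2>0$, since $u\mapsto Eq_0(u)$ is strictly increasing. Iteration gives
$$
Y_k-\mu=A_k\cdots A_1(Y_0-\mu)+\sum_{i=1}^k\eta_iA_k\cdots A_{i+1}e. \tag{9}
$$
The terms on the right are orthogonal in $L^2$, because $Y_0-\mu$ and each $\eta_i$ are centered and independent of the later $u_t$. Writing $\Pi_k=A_k\cdots A_1$, we conclude that $\sigma^2\sum_{k\geq0}E|\Pi_ke|^2\le E|Y_0-\mu|^2<\infty$.

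Let $\bar A=EA_1$. Jensen's inequality gives $E|\Pi_k\bar A^ie|^2\le E|\Pi_{k+i}e|^2$, which tends to zero as $k\to\infty$. By the companion form, $e,\bar Ae,\dots,\bar A^{P_0}e$ is a basis. So $a_k=E\|\Pi_k\|^2\to0$, where $\|\cdot\|$ is the operator norm. Independence gives $a_{k+l}\le a_ka_l$. Hence, for some $C<\infty$ and $r\in(0,1)$,
$$
\big(E\|A_k\cdots A_1\|^2\big)^{1/2}\le Cr^k. \tag{10}
$$
Sending the starting time in (9) to $-\infty$ now yields $Y_t=\mu+\sum_{i\le t}\eta_iA_t\cdots A_{i+1}e$. Thus $Y_t$ is a fixed measurable function of the i.i.d. variables $u_t,u_{t-1},\dots$, and the process is ergodic. ∎

**Proof of Proposition 3.1.** It suffices to show that $\sup_nED_n^2<\infty$. For then $\sum_n(D_n/n)^2$ has finite mean, and so $D_n/n\to0$ almost surely.

Under the first reading, $D_n$ has at most $(m^0+1)P_0$ nonzero terms, and their second moments are bounded.

Under the second reading, form $Y_t$ from the data, and $Y_t^{(j)}$ and $A_t^{(j)}$ from regime $j$, as above. For $k=k_{j-1}^0<t\le k_j^0$,
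$$
Y_t-Y_t^{(j)}=A_t^{(j)}\cdots A_{k+1}^{(j)}\big(Y_k-Y_k^{(j)}\big).
$$
The last factor is independent of the matrices. So (10) gives, in the $L^2$ norm,
$$
\|Y_t-Y_t^{(j)}\|_2\le Cr^{t-k}\|Y_k-Y_k^{(j)}\|_2 .
$$
By induction on $j$, the norms $\|Y_{k_j^0}\|_2$ are bounded in $n$. Summing the geometric series over each regime then bounds $\|D_n\|_2$. ∎
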